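# A parameterized lower bound for linear formulations of the integer hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eisenbrand and Rothvoss describe the integer hull of $\{x\in\mathbb R^n: Ax\le b\}$ by a linear system whose size depends only on $n$ and on a bound $\Delta$ on the entries of $A$. Since integer programming is fixed-parameter tractable in $n$ alone, one may hope for a formulation of size $f(n)$ times a fixed polynomial in the input length. We show that this is impossible in general, even with auxiliary variables and unary input. For all sufficiently large $n$ and $\Delta$, we construct a polytope in $\mathbb R^n$ with at most $n\Delta$ inequalities and integer data bounded by $\Delta$, such that every polyhedron between its integer hull and its elementary closure has extension complexity $\Delta^{\Omega(n)}$. For the integer hull and $\Delta\ge n$, this is optimal up to the constant in the exponent. As an application, 2-stage stochastic integer programs with $N$ scenarios, $k\times k$ blocks, identity recourse matrices and first-stage entries bounded by $N$ can require linear formulations of size $N^{\Omega(k)}$. The main tool is a decomposition of hyperplane averages of nonnegative functions into residue classes.

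## 1 Introduction

An *integer program* maximizes a linear function over the integer points of a polyhedron $P=\{x\in\mathbb R^n: Ax\le b\}$, where $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$. It becomes a linear program once we have a description of the *integer hull* $P_I=\operatorname{conv}(P\cap\mathbb Z^n)$. Such a description may use auxiliary variables. An *extended formulation* of a polyhedron $K$ is a system of linear equations and inequalities whose solution set projects onto $K$. The least number of inequalities in such a system is the *extension complexity* $\operatorname{xc}(K)$.

Suppose that $A$ has distinct rows and $\|A\|_\infty\le\Delta$. Building on Cook, Gerards, Schrijver and Tardos [8], Eisenbrand and Rothvoss [10] found a modulus $D$, matrices $B,C$ and vectors $f_r$ such that
$$P_I=\{x\in\mathbb R^n: Bx\le f_r+Cb\}\qquad\text{whenever } b\equiv r \pmod D. \tag{1}$$
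The modulus and the sizes of $B$, $C$ and $f_r$ are bounded in terms of $n$ and $\Delta$. Convexity on residue classes has since been extended to separable convex objectives [22] and used in fixed-parameter algorithms for 4-block programs [18, 20].

For optimization, the parameter $\Delta$ is unnecessary. Lenstra's algorithm [21] runs in time $f(n)L^{O(1)}$, where $L$ is the encoding length. For formulations, the general bound in terms of $n$ and $L$ has the dimension in the exponent. Cook, Hartmann, Kannan and McDiarmid [9] proved that, if each inequality has encoding length at most $\varphi$, then
$$P_I\text{ has at most } 2m^n(6n^2\varphi)^{n-1}\text{ vertices.}\tag{2}$$
This suggests the following question about (1).

> If we fix $b$ and allow auxiliary variables, does $P_I$ always have a linear formulation of size $f(n)L^{O(1)}$?

The earlier lower bounds known to us do not decide this. Integer hulls can have many vertices [2, 29], but so can polytopes with small extended formulations. The exponential bounds for combinatorial polytopes [11, 14, 27], up to the recent $2^{\Omega(n)}$ of Pelleriti and Pokutta [24], concern 0/1 polytopes and are absorbed by $f(n)$. Counting arguments as in [26] do not go beyond a polynomial in $L$. Gajarský, Hliněný and Tiwary [12] exclude formulations of fixed-parameter size for independent sets, but their parameter is the size of the solution.

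### Contribution

The answer is negative, and one round of cutting planes already causes the difficulty. We write $P'$ for the elementary (Chvátal–Gomory) closure of $P$.

**Theorem 1.** *There is a constant $\varepsilon>0$ with the following property. For all integers $n,\Delta\ge1/\varepsilon$ there are a matrix $A\in\mathbb Z^{m\times n}$ with distinct rows and a vector $b\in\mathbb Z^m$, with*
$$m\le n\Delta\qquad\text{and}\qquad\|A\|_\infty,\|b\|_\infty\le\Delta,$$
*such that $P=\{x: Ax\le b\}$ is a polytope and every polyhedron $K$ with $P_I\subseteq K\subseteq P'$ satisfies*
$$\operatorname{xc}(K)\ge\Delta^{\varepsilon n}.$$

Even in unary, this input has length $O(n^2\Delta^2)$. Fixing a large $n$ and letting $\Delta$ grow therefore excludes size $f(n)L^{O(1)}$ for every function $f$. In particular, no choice of modulus and no use of auxiliary variables brings (1) down to this size. The same holds for the descriptions of the $i$-th elementary closures, $i\ge1$, in [10, Theorem 6].

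*Remark 1.* By (2), every polytope with $m\le n\Delta$ and data bounded by $\Delta$ has $\operatorname{xc}(P_I)\le(n\Delta)^{O(n)}$. For $\Delta\ge n$ the worst case is thus $\Delta^{\Theta(n)}$. The choice $\Delta=n$ gives programs of polynomial size whose hulls need $n^{\Omega(n)}$ inequalities, although they can be solved in randomized time $(\log n)^{O(n)}$ [25]. We do not optimize $\varepsilon$, and we make no claim about semidefinite formulations.

#### Applications

Both applications are proved in Section 5.

i) A *2-stage stochastic* integer program has the feasible set
$$X=\{(x,y_1,\dots,y_N)\in\mathbb Z_{\ge0}^{k(N+1)}: U_ix+V_iy_i=b_i,\ i=1,\dots,N\},\tag{3}$$
where $U_i,V_i\in\mathbb Z^{k\times k}$ and $b_i\in\mathbb Z^k$. Eisenbrand and Rothvoss optimize over $X$ in time $g(k,\Delta)L^{O(1)}$, where $\Delta$ bounds only the entries of the $V_i$. We show that $\operatorname{conv}(X)$ can have extension complexity $N^{\Omega(k)}$, already when every $V_i$ is the identity and $\|U_i\|_\infty\le N$. For finite $X$ we also derive the upper bound $g(k,\Delta)L^{O(k)}$ from (1), so the exponent has the right order.

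ii) Their algorithm represents $\operatorname{conv}(X)$ by $D^k$ mixed-integer programs with $k$ integer variables each. We show that such a representation needs $\Omega(k)$ integer variables if its total size is to be $g(k,\Delta)L^{O(1)}$.

#### Proof idea

We begin with a sparse system of equations that has no integer solution because of an obstruction modulo a prime $q=\Delta^{\Theta(1)}$. Each unknown $g_i$ is replaced by $\omega_i(z_i)$. Here $z_i$ is a block of constantly many variables of $P$, and $\omega_i$ is an affine function with integer coefficients. With $O(n)$ further variables, the sum of the squared residuals becomes a linear function for every choice of $\omega$. Two cutting planes show that this function is at least $1/2$.

A small extended formulation expresses the slack of these inequalities as a short sum of nonnegative products. We average each product over pairs $(\omega,z)$ that give the same $g$. The average is a nonnegative combination of tests that prescribe each $g_i$ either exactly or modulo a number smaller than $q$. Tests that prescribe many exact values have very small weight. The other tests cannot detect the obstruction modulo $q$, and this yields the bound.

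Passing from factorizations to nonnegative combinations of local tests is the strategy of [7, 15, 19]. The equations are Tseitin's, in the modular form of [5], and Tseitin systems were used for extension complexity in [14]. Our constraint is that $\omega_i(z_i)$ must be an integer inner product in *constant* dimension, a function studied in communication complexity in [13, 17]. Its residues modulo small numbers are cheap to learn, so the tests can involve all unknowns at once. Theorem 3, which controls these residues, is the main new ingredient.

## 2 Extended formulations and cutting planes

We need the easy direction of the factorization theorem.

**Lemma 2** (Yannakakis [28]). *Let $(p_z)$ be a finite nonempty family of points of a polyhedron $K$. Let $(h_\omega)$ be a finite family of affine functions that are nonnegative on $K$, with $h_\omega(p_z)\le S$ for all $\omega,z$. Then*
$$h_\omega(p_z)=\sum_{j=0}^{\operatorname{xc}(K)}a_j(\omega)\beta_j(z)\qquad\text{with } 0\le a_j\le1 \text{ and } 0\le\beta_j\le S.$$

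*Proof.* Lift each $p_z$ to a solution of a smallest extended formulation. Let $\beta_j(z)$ be its slack in the $j$-th inequality, and let $\beta_0=1$. By Farkas' lemma, $h_\omega$ agrees on the solution set with a nonnegative combination of the slacks and the constant $1$. This gives the coefficients $a_j(\omega)$. Replace $\beta_j$ by zero if $a_j$ vanishes identically, and rescale the other terms so that $\max_\omega a_j(\omega)=1$. Then $\beta_j\le S$. ∎

Call an affine function *integral* if all its coefficients, including the constant term, are integers. If $h$ is integral and $h\ge\delta$ on $P$, then $h\ge\lceil\delta\rceil$ is a *Chvátal–Gomory cutting plane*. The closure $P'$ is the set of points that satisfy all of these, so $P_I\subseteq P'$.

We also use a theorem of Balas [1]: for polytopes $K_1,\dots,K_t$, the convex hull of their union has extension complexity at most $\sum_j(\operatorname{xc}(K_j)+1)$.

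**Notation.** We write $[N]=\{0,\dots,N-1\}$ and $\chi(\theta)=e^{2\pi i\theta}$. Expectations over finite sets are uniform unless stated otherwise, and $\|f\|=(\mathbb E|f|^2)^{1/2}$. The order of $\alpha\in\mathbb Q/\mathbb Z$, that is, its reduced denominator, is $\operatorname{den}(\alpha)$.

## 3 Proof of the main theorem

Throughout Sections 3 and 4, $q$ is a sufficiently large prime, and
$$\Gamma=\{-q^7,\dots,q^7\},\qquad\mathcal F=\{\alpha\in\mathbb Q/\mathbb Z:\operatorname{den}(\alpha)<q\}.$$
Note that $\mathcal F=-\mathcal F$ and $|\mathcal F|\le q^2/2$. A *class* is a set $\Gamma\cap(j+r\mathbb Z)$ with $0\le j<r<q$. Let $\mathcal R$ consist of all classes and all singletons in $\Gamma$. Then $|\mathcal R|\le q^8$.

### 3.1 Averages over hyperplanes

The following theorem is proved in Section 4.

**Theorem 3.** *For every $C\in\mathbb N$ there is a $d\in\mathbb N$ such that, for all sufficiently large $q$, there exist*

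- *a set $Z\subseteq\mathbb Z^d$ of points with entries at most $q^d$ in absolute value,*
- *a nonempty set $\Omega$ of integral affine functions on $\mathbb R^d$ with coefficients at most $q^d$ in absolute value,*
- *for each $\omega\in\Omega$ and $g\in\Gamma$, a probability distribution $\pi_{\omega,g}$ on $\{z\in Z:\omega(z)=g\}$,*

*with the following property. For every $\beta:Z\to\mathbb R_{\ge0}$ there are functions $\beta_R:\Omega\to\mathbb R_{\ge0}$, $R\in\mathcal R$, such that*
$$\mathbb E_{z\sim\pi_{\omega,g}}\,\beta(z)=\sum_{R\ni g}\beta_R(\omega)\qquad\text{for all }\omega\in\Omega,\ g\in\Gamma.$$
*They satisfy $\|\beta_R\|\le q\|\beta\|$ if $R$ is a class, and $\|\beta_R\|\le q^{-C}\|\beta\|$ if $R$ is a singleton.*

All terms of this decomposition are nonnegative, so it can be iterated. Let $I$ be a finite set. A *box* is a product $R=\prod_{i\in I}R_i$ with $R_i\in\mathcal R$, and $\operatorname{sg}(R)$ is the number of its factors that are singletons. For $\omega\in\Omega^I$ and $g\in\Gamma^I$, let $\pi_{\omega,g}$ be the product of the distributions $\pi_{\omega_i,g_i}$.

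**Corollary 4.** *For every $\beta:Z^I\to\mathbb R_{\ge0}$ there are functions $\beta_R:\Omega^I\to\mathbb R_{\ge0}$, one for each box, such that*
$$\mathbb E_{z\sim\pi_{\omega,g}}\,\beta(z)=\sum_{R\ni g}\beta_R(\omega)\quad\text{for all }\omega,g,\qquad\text{and}\qquad\|\beta_R\|\le q^{|I|-C\operatorname{sg}(R)}\|\beta\|.$$

*Proof.* Apply Theorem 3 to the first argument of $\beta$, separately for each value of the other arguments. For each $R_1\in\mathcal R$ this gives a nonnegative function of $(\omega_1,z_2,z_3,\dots)$ that does not depend on $g$. Squaring the norm bounds and averaging over $z_2,z_3,\dots$ shows that these functions obey the same bounds. Now treat the second argument of each of them in the same way, and continue. ∎

### 3.2 An obstruction that small moduli do not detect

There is a constant $\gamma\in(0,1]$ such that, for every sufficiently large even $k$, some 3-regular graph $G=(V,E)$ on $k$ vertices has at least $\gamma|S|$ edges leaving each vertex set $S$ with $|S|\le k/2$ [3]. Fix such a graph, with $k>12/\gamma$. Orient its edges, let $M\in\{0,\pm1\}^{V\times E}$ be the incidence matrix, and choose a root $v_0$.

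Put $I=V\cup E$, so that $|I|=5k/2$. For $g=(g_V,g_E)\in\mathbb R^I$ define the *residuals*
$$\rho_v(g)=q\,g_v+(Mg_E)_v-\mathbf 1[v=v_0],\qquad v\in V.$$
Each column of $M$ sums to zero. Hence
$$\sum_{v\in V}\rho_v(g)=q\sum_{v\in V}g_v-1,\tag{4}$$
and the residuals cannot all vanish at an integer point. The next proposition gives a functional that behaves, on boxes with few singletons, as if they could.

**Proposition 5.** *There is a real linear functional $\mathcal L$ on the functions $f:\Gamma^I\to\mathbb R$ such that*

(a) *$\mathcal L(1)=1$, and $\mathcal L(\rho_v^2)=0$ for every $v\in V$;*

(b) *$\mathcal L(\mathbf 1_R)\ge0$ for every box $R$ with $\operatorname{sg}(R)<\gamma k/12$;*

(c) *$|\mathcal L(f)|\le q^{4k}\max|f|$ for every $f$.*

*Proof.* **Step 1: the system modulo $q$.** This step is standard; compare [5, 16]. Call $J\subseteq E$ *small* if $|J|<\gamma k/4$. For small $J$, the graph $G-J$ has a component $V_J$ with more than $k/2$ vertices. Otherwise some union of components would have between $k/4$ and $k/2$ vertices, contradicting expansion. If $J'\subseteq J$, then $V_J\subseteq V_{J'}$.

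Identify $[q]$ with $\mathbb Z/q\mathbb Z$. We say that $y\in[q]^E$ *satisfies* $v$ if $(My)_v\equiv\mathbf 1[v=v_0]\pmod q$. For $v^*\in V$, let $\mu_{v^*}$ be the uniform distribution on the solutions of
$$(My)_v\equiv\mathbf 1[v=v_0]-\mathbf 1[v=v^*]\pmod q,\qquad v\in V.$$
A unit flow along a path between $v_0$ and $v^*$ shows that solutions exist. Each solution satisfies all vertices except $v^*$. If $v^*,v^{**}\in V_J$, then adding a unit flow along a path in $G-J$ maps $\mu_{v^*}$ to $\mu_{v^{**}}$ without changing $y_J$. So the distribution of $y_J$ is the same for all $v^*\in V_J$.

We define a functional $\mathcal L_0$ on the basis of characters $y\mapsto\chi(p^Ty/q)$, $p\in[q]^E$. If the support $J$ of $p$ is small, its value is the expectation of the character under $\mu_{v^*}$ with $v^*\in V_J$. Otherwise its value is zero. Conjugate characters receive conjugate values, so $\mathcal L_0$ is real on real functions. Fourier expansion gives $|\mathcal L_0(\varphi)|\le q^{|E|}\max|\varphi|$, and
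$$\mathcal L_0(\varphi)=\mathbb E_{\mu_{v^*}}\varphi\qquad\text{if $\varphi$ depends only on $y_J$, $J$ is small, and $v^*\in V_J$.}\tag{5}$$

**Step 2: a substitute for division by $q$.** Let $\nu$ be the distribution of a sum of independent uniform elements of $[1],[2],\dots,[q^3]$. It is supported in $[0,q^6/2]$, and it is exactly uniform modulo every $r\le q^3$.

For $j\in\mathbb Z$ we define a signed measure $\sigma_j$ on $\mathbb Z$. If $q$ divides $j$, it is the point mass at $j/q$. Otherwise choose an integer $\bar\jmath$ with $q\bar\jmath\equiv j\pmod{(q-1)!}$, and put
$$\sigma_j(s)=\nu(s)\sum_{\alpha\in\mathcal F}\chi\big(\alpha(s-\bar\jmath)\big).$$
For distinct $\alpha,\alpha'\in\mathcal F$ we have $1<\operatorname{den}(\alpha-\alpha')\le q^2$, so $\mathbb E_{s\sim\nu}\chi((\alpha-\alpha')s)=0$. It follows that $\sum_s\sigma_j(s)\chi(-\alpha's)=\chi(-\alpha'\bar\jmath)$ for all $\alpha'\in\mathcal F$. Thus, modulo any $r<q$, the measure $\sigma_j$ is the point mass at $\bar\jmath$. In both cases $\sum_s|\sigma_j(s)|\le q^2$ and
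$$\sigma_j(s+r\mathbb Z)=\mathbf 1[\,qs\equiv j\ (\mathrm{mod}\ r)\,]\qquad\text{for } s\in\mathbb Z,\ 1\le r<q.\tag{6}$$
In particular, $\sigma_j$ has total mass one.

**Step 3: the functional.** Given $y\in[q]^E$, draw $\zeta_e\sim\nu$ independently for $e\in E$, and put
$$g_E=y+q\zeta,\qquad j_v=\mathbf 1[v=v_0]-(Mg_E)_v.$$
Then $g_E\in\Gamma^E$, and every $\sigma_{j_v}$ is supported in $\Gamma$. Define
$$f^*(y)=\mathbb E_\zeta\sum_{g_V\in\Gamma^V}f(g_V,g_E)\prod_{v\in V}\sigma_{j_v}(g_v),\qquad\mathcal L(f)=\mathcal L_0(f^*).$$
We have $\max|f^*|\le q^{2k}\max|f|$ and $|E|=3k/2$, which gives (c). Also $1^*=1$, so $\mathcal L(1)=1$.

If $y$ satisfies $v$, then $\sigma_{j_v}$ is the point mass at $j_v/q$, where $\rho_v$ vanishes. So $(\rho_v^2)^*$ vanishes at such $y$. This function depends only on $y_J$, where $J$ consists of the three edges at $v$. Since $v\notin V_J$, equation (5) gives (a).

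For (b), let $J$ contain each edge $e$ for which $R_e$ is a singleton, and the three edges at each vertex $v$ for which $R_v$ is a singleton. Then $J$ is small. We have
$$\mathbf 1_R^*(y)=\mathbb E_\zeta\prod_{e\in E}\mathbf 1[g_e\in R_e]\prod_{v\in V}\sigma_{j_v}(R_v).\tag{7}$$
Consider an edge $e=vv'$ outside $J$. The sets $R_e,R_v,R_{v'}$ are classes, say with moduli $r_e,r_v,r_{v'}$. By (6), the product in (7) depends on $g_e$ only modulo $r_er_vr_{v'}$. This number is less than $q^3$ and coprime to $q$. Hence $g_e=y_e+q\zeta_e$ is uniform modulo it, whatever the value of $y_e$. Therefore $\mathbf 1_R^*$ depends only on $y_J$.

Now draw $y$ from $\mu_{v^*}$ with $v^*\in V_J$. If $R_v$ is a singleton, then $v$ is isolated in $G-J$. So $y$ satisfies $v$, and $\sigma_{j_v}$ is a point mass. If $R_v$ is a class, then $\sigma_{j_v}(R_v)\ge0$ by (6). All factors in (7) are thus nonnegative, and (5) gives (b). ∎

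### 3.3 The polytope

Apply Theorem 3 with $C=\lceil360/\gamma\rceil$. The resulting $d$ is an absolute constant. Put $d'=4d+1$ and $U=q^{d+2}$.

The variables of the polytope are a vector $z_i\in\mathbb R^d$ for each $i\in I$ and a matrix $Y_v\in\mathbb R^{d'\times d'}$ for each $v\in V$. These are $c_0k$ variables, where $c_0=5d/2+d'^2$. We may add unused variables to reach any dimension $n\ge c_0k$. For a vertex $v$ with incident edges $e,e',e''$, write
$$\bar z_v=(1,z_v,z_e,z_{e'},z_{e''})\in\mathbb R^{d'}.$$
Let $P$ be the set of points of $[-U^2,U^2]^n$ that satisfy the linear inequalities
$$u^TY_vu\ \ge\ u^T\bar z_v\qquad\text{for all }v\in V\text{ and }u\in\{-U,\dots,U\}^{d'}.\tag{8}$$
These are a form of the split inequalities of integer quadratic programming; see [4].

For $z\in Z^I$, let $p_z$ be the point with $Y_v=\bar z_v\bar z_v^T$ and with all unused variables equal to zero. Since $j^2\ge j$ for all integers $j$, it is an integer point of $P$.

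For $\omega\in\Omega^I$, write $\omega(z)=(\omega_i(z_i))_{i\in I}$. Then $\rho_v(\omega(z))=u_v^T\bar z_v$ for an integer vector $u_v=u_v(\omega)$ with entries at most $(q+3)q^d+1\le U$ in absolute value. Define the integral linear function
$$s_\omega=\sum_{v\in V}u_v^TY_vu_v.$$
It satisfies
$$s_\omega(p_z)=\sum_{v\in V}\rho_v(\omega(z))^2,\qquad\text{and}\qquad s_\omega\le kd'^2U^4\ \text{ on }P.\tag{9}$$

**Lemma 6.** *For every $\omega\in\Omega^I$, we have $s_\omega\ge1/2$ on $P'$ and $s_\omega\ge1$ on $P_I$.*

*Proof.* The affine function $\ell=\sum_{v\in V}\omega_v(z_v)$ is integral. By (8) for $\pm u_v$ and by (4), every point of $P$ satisfies
$$s_\omega\ge\sum_{v}|u_v^T\bar z_v|\ge|q\ell-1|\ge|\ell-1/q|.$$
So $s_\omega+\ell\ge1/q$ and $s_\omega-\ell\ge-1/q$ are valid for $P$. The corresponding cutting planes are $s_\omega+\ell\ge1$ and $s_\omega-\ell\ge0$, and their sum is $2s_\omega\ge1$. At integer points, $s_\omega$ is an integer. ∎

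We prove the lower bound in a form that also serves in Section 5.

**Theorem 7.** *Let $k$ and $q$ exceed a suitable absolute constant. If a polyhedron $K\supseteq P_I$ satisfies $s_\omega\ge1/2$ for all $\omega\in\Omega^I$, then $\operatorname{xc}(K)\ge q^k$.*

*Proof.* For large $k$ we have $kd'^2\le2^{k/2}$ and $4d+8\le k/2$, so $kd'^2U^4\le q^k$. Put $f=\sum_v\rho_v^2-1/2$. By (9) and Lemma 2,
$$f(\omega(z))=\sum_{j=0}^{\operatorname{xc}(K)}a_j(\omega)\beta_j(z),\qquad0\le a_j\le1,\quad0\le\beta_j\le q^k.$$
Fix $g\in\Gamma^I$. Draw $\omega\in\Omega^I$ uniformly and then $z\sim\pi_{\omega,g}$, so that $\omega(z)=g$. Take expectations and apply Corollary 4 to each $\beta_j$. This gives the identity
$$f=\sum_R\kappa_R\mathbf 1_R\quad\text{on }\Gamma^I,\qquad\text{where }\kappa_R=\sum_j\mathbb E_\omega\big[a_j(\omega)\beta_{j,R}(\omega)\big].$$
Since $|I|=5k/2$, the coefficients satisfy
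$$0\le\kappa_R\le(\operatorname{xc}(K)+1)\,q^{7k/2-C\operatorname{sg}(R)}.$$

Now apply $\mathcal L$. By Proposition 5, we have $\mathcal L(f)=-1/2$, and the boxes with $\operatorname{sg}(R)<\gamma k/12$ contribute nonnegative terms. There are at most $q^{8|I|}=q^{20k}$ other boxes, and each of them has $C\operatorname{sg}(R)\ge30k$. Hence
$$\tfrac12\le q^{20k}\cdot(\operatorname{xc}(K)+1)\,q^{7k/2-30k}\cdot q^{4k}=(\operatorname{xc}(K)+1)\,q^{-5k/2}.$$
This implies $\operatorname{xc}(K)\ge q^k$. ∎

*Proof of Theorem 1.* Let $c_1=(d+3)d'$. Given large $n$ and $\Delta$, let $k$ be the largest even integer with $c_0k\le n$. By Bertrand's postulate, choose a prime $q$ with $\frac12\Delta^{1/c_1}\le q\le\Delta^{1/c_1}$.

All data of $P$ are bounded by $U^2\le\Delta$. The number of inequalities is at most
$$k(2U+1)^{d'}+2n\le k\Delta+2n\le n\Delta.$$
Among inequalities with the same left-hand side we keep only the strongest, which changes neither $P$ nor $P'$. By Lemma 6 and Theorem 7, every polyhedron between $P_I$ and $P'$ has extension complexity at least $q^k$. For large $n$ and $\Delta$ we have $k\ge n/(2c_0)$ and $q\ge\Delta^{1/(2c_1)}$. The theorem follows with a sufficiently small $\varepsilon$. ∎

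## 4 From hyperplane averages to residue classes

This section proves Theorem 3. Given $C$, put
$$a=4(C+12),\quad c=8a,\quad d=c+1,\qquad H=q^a,\quad N=q^{2a},\quad T=q^{5a}.$$
We assume that $q$ is large in terms of $a$. Let $\mathcal C\subseteq\mathbb R^\Gamma$ be the cone generated by the indicator functions of the classes. It contains every nonnegative function that has a period smaller than $q$. Distances to $\mathcal C$ are taken in the maximum norm on $\Gamma$.

We show that a hyperplane average is typically close to $\mathcal C$. Section 4.1 handles the frequencies in $\mathcal F$. Section 4.2 removes the other frequencies by the circle method and then makes the decomposition exact.

### 4.1 Small denominators

Consider the *cell* $[H]^c\times[H]$ with its uniform probability measure $\mu$. For a point $z=(\xi,\eta)$ of the cell and $w\in\mathbb Z^c$, write $w\cdot z=w^T\xi+\eta$. For a function $f\ge0$ on the cell, define
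$$(\Sigma_wf)(g)=\sum_{\alpha\in\mathcal F}\mathbb E_z\big[f(z)\,\chi(\alpha(g-w\cdot z))\big],\qquad\operatorname{err}_w(f)=\operatorname{dist}(\Sigma_wf,\mathcal C).$$
The function $\Sigma_wf$ is real. Since $\mathcal C$ is a convex cone, $\operatorname{err}_w$ is subadditive and positively homogeneous. Also $\operatorname{err}_w(f)\le q^2\,\mathbb Ef$.

**Lemma 8.** *Every function $f\ge0$ on the cell satisfies $\mathbb E_{w\in[N]^c}\operatorname{err}_w(f)^2\le q^{5-a/2}\|f\|^2$.*

The proof is an arithmetic version of the decomposition into blockwise dense sets in [15, 19]. Where those papers fix coordinates, we refine a modulus.

*Proof.* We first treat indicator functions. Let $r,s$ be positive integers with $rs\le q^2$, let $w_0\in\mathbb Z^c$, and let $B$ be a subset of the cell. Call $(r,s,w_0,B)$ *aligned* if both $\xi\bmod s$ and $w_0\cdot z\bmod rs$ are constant on $B$. Define
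$$\mathcal E(r,w_0,B)=N^{-c}\sum_{\substack{w\in[N]^c\\ w\equiv w_0\ (\mathrm{mod}\ r)}}\operatorname{err}_w(\mathbf 1_B).$$
We claim that every aligned tuple satisfies
$$\mathcal E(r,w_0,B)\le\Phi(r,s)\,\mu(B)^{1/2},\qquad\text{where }\Phi(r,s)=6\,q^{2-a/2}\,r^{a-c}s^{a-c/2}.\tag{10}$$

For $t\le q^2$, a coset of $t\mathbb Z^c$ contains a fraction at most $(1/t+1/H)^c\le2t^{-c}$ of $[H]^c$, and likewise of $[N]^c$. In particular, $\mu(B)\le2s^{-c}$. For any $\lambda\ge0$, the vectors $w$ with $\operatorname{err}_w(\mathbf 1_B)\le\lambda\mu(B)$ therefore contribute at most
$$2r^{-c}\lambda\mu(B)\le3\lambda\,r^{-c}s^{-c/2}\mu(B)^{1/2}\tag{11}$$
to $\mathcal E(r,w_0,B)$. If $rs\ge\sqrt q$, then $q^2\le q^{2-a/2}(rs)^a$, and (10) follows from (11) with $\lambda=q^2$.

We continue by downward induction on $rs$ and, for fixed $rs$, by induction on $|B|$. The empty set is trivial. So let $B\ne\emptyset$ and $\ell:=rs<\sqrt q$, and abbreviate $\Phi=\Phi(r,s)$. We use twice that a partition of a set $B'$ into at most $u$ parts $B_j$ has $\sum_j\mu(B_j)^{1/2}\le u^{1/2}\mu(B')^{1/2}$.

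*Case 1: for some integer $2\le u<q$, there is a set $B'\subseteq B$ on which $\xi\bmod su$ is constant and which has $\mu(B')\ge u^{-4a}\mu(B)$.*

Partition $B'$ according to $w_0\cdot z\bmod rsu$. There are at most $u$ parts $B_j$, and each $(r,su,w_0,B_j)$ is aligned. We have $\Phi(r,su)=u^{-3a}\Phi$ and $\mu(B')^{1/2}\le u^{2a}\mu(B')/\mu(B)^{1/2}$. By induction,
$$\mathcal E(r,w_0,B')\le u^{1/2-a}\,\Phi\,\frac{\mu(B')}{\mu(B)^{1/2}}\le\Phi\,\frac{\mu(B')}{2\mu(B)^{1/2}}.$$
Induction on $|B|$ and concavity of the square root give
$$\mathcal E(r,w_0,B\setminus B')\le\Phi\Big(\mu(B)^{1/2}-\frac{\mu(B')}{2\mu(B)^{1/2}}\Big).$$
Adding the two bounds proves (10).

*Case 2: there is no such set.*

Then, for each $2\le u<q$, two independent uniform points of $B$ have the same $\xi\bmod su$ with probability at most $u^{-4a}$. Fix $z_0=(\xi_0,\eta_0)\in B$. For $w=w_0+rw'$ with $w'\in\mathbb Z^c$, and for $z\in B$, the number
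$$X_w(z):=\frac{w\cdot z-w\cdot z_0}{\ell}=X_{w_0}(z)+w'^T\,\frac{\xi-\xi_0}{s}$$
is an integer. For $\vartheta\in\mathbb Q/\mathbb Z$, put $\psi_w(\vartheta)=\mathbb E_{z\in B}\,\chi(-\vartheta X_w(z))$.

Let $\operatorname{den}(\vartheta)=u$ with $2\le u<q$. Then $\psi_w(\vartheta)$ depends only on $w'\bmod u$. Expand $|\psi_w(\vartheta)|^2$ as an average over pairs of points of $B$. Averaging over $w'\in[u]^c$ cancels every pair that does not have the same $\xi\bmod su$. Thus
$$\mathbb E_{w'\in[u]^c}|\psi_w(\vartheta)|^2\le u^{-4a}.$$
Call $w$ *$u$-bad* if $|\psi_w(\vartheta)|>u^{-a}$ for some $\vartheta$ with $\operatorname{den}(\vartheta)=u$. By Markov's inequality and a union bound over $\vartheta$, the $u$-bad vectors form at most $u^{c+1-2a}$ cosets of $ru\mathbb Z^c$.

Take one such coset, with representative $w_1$, and partition $B$ according to $w_1\cdot z\bmod rsu$. There are at most $u$ parts $B_j$, and each $(ru,s,w_1,B_j)$ is aligned. Since $\Phi(ru,s)=u^{a-c}\Phi$, induction bounds the contribution of all bad vectors by
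$$\sum_{u\ge2}u^{c+1-2a}\cdot u^{a-c}\cdot u^{1/2}\cdot\Phi\,\mu(B)^{1/2}=\sum_{u\ge2}u^{3/2-a}\,\Phi\,\mu(B)^{1/2}\le\tfrac12\Phi\,\mu(B)^{1/2}.\tag{12}$$

Now suppose that $w$ is not $u$-bad for any $2\le u<q$. With $g_0=w\cdot z_0$, we have
$$(\Sigma_w\mathbf 1_B)(g)=\mu(B)\sum_{\alpha\in\mathcal F}\chi(\alpha(g-g_0))\,\psi_w(\ell\alpha).$$
The set $\mathcal F'=\{\alpha\in\mathbb Q/\mathbb Z:\operatorname{den}(\ell\alpha)<q/\ell\}$ is contained in $\mathcal F$. For $\alpha\in\mathcal F\setminus\mathcal F'$ we have $\sqrt q<\operatorname{den}(\ell\alpha)<q$, and so $|\psi_w(\ell\alpha)|\le q^{-a/2}$. These terms contribute at most $q^{2-a/2}\mu(B)$ in absolute value.

We show that the sum over $\mathcal F'$ lies in $\mathcal C$. Since $\mathcal F'$ is invariant under adding $1/\ell$, the sum vanishes unless $g=g_0+\ell j$ with $j\in\mathbb Z$. For such $g$ it equals
$$\ell\Big(1+\sum_{2\le u<q/\ell}h_u(j)\Big),\qquad\text{where }h_u(j)=\sum_{\operatorname{den}(\vartheta)=u}\psi_w(\vartheta)\chi(\vartheta j).$$
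The function $h_u$ is real, has period $u$, and satisfies $|h_u|\le u^{1-a}$. Write
$$1+\sum_uh_u=\Big(1-\sum_uu^{1-a}\Big)+\sum_u\big(u^{1-a}+h_u\big).$$
Every summand on the right is nonnegative. As a function of $g$, extended by zero, it has period $\ell$ or $\ell u$, which is less than $q$. So the sum over $\mathcal F'$ lies in $\mathcal C$, and $\operatorname{err}_w(\mathbf 1_B)\le q^{2-a/2}\mu(B)$. By (11), these vectors $w$ contribute at most $\frac12\Phi\,\mu(B)^{1/2}$. Together with (12), this proves (10).

Finally, let $f\ge0$ with $\|f\|=1$, and write $f=\int_0^\infty\mathbf 1_{\{f>\lambda\}}\,d\lambda$. We have $\mu(f>\lambda)^{1/2}\le\min\{1,1/\lambda\}$, and the set $\{f>\lambda\}$ is empty for $\lambda\ge H^c$. Every set is aligned for $r=s=1$. So (10) gives
$$\mathbb E_w\operatorname{err}_w(f)\le6q^{2-a/2}(1+c\ln H)\le q^{3-a/2}.$$
Since also $\operatorname{err}_w(f)\le q^2$, the lemma follows. ∎

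### 4.2 The remaining frequencies

We need a classical bound on bilinear exponential sums. The appendix derives it from the large sieve.

**Lemma 9.** *Let $j/r$ be a reduced fraction with $q\le r\le N^2/q$, and let $|\theta-j/r|\le1/r^2$. Then every $f:[N]^c\to\mathbb C$ satisfies*
$$\mathbb E_{w\in[N]^c}\Big|\mathbb E_{y\in[N]^c}f(y)\chi(-\theta w^Ty)\Big|^2\le(9/q)^c\,\|f\|^2.$$

*Proof of Theorem 3.* Let $Z=[2N]^c\times\{-2T,\dots,2T\}$. Let $\Omega$ consist of the functions
$$\omega_{w,t}(x,\tau)=w^Tx+\tau-t,\qquad w\in[N]^c,\ t\in[T].$$
To sample from $\pi_{\omega,g}$ for $\omega=\omega_{w,t}$, draw $y\in[N]^c$ and $\xi\in[H]^c$ independently and uniformly. Then set $x=y+\xi$ and $\tau=t+g-w^Tx$. This point lies in $Z$, because $q^7+2cN^2\le T$. All entries and coefficients are at most $q^d$ in absolute value.

Extend $\beta$ by zero outside $Z$. For every $t\in\mathbb Z$, put
$$\phi_{w,t}(g)=\mathbb E_{y,\xi}\,\beta\big(y+\xi,\ t+g-w^Ty-w^T\xi\big).$$
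For $t\in[T]$, this is the average that we have to decompose. We measure errors against
$$W:=\mathbb E_{y,\xi}\sum_{\tau\in\mathbb Z}\beta(y+\xi,\tau)^2\le2^c(4T+1)\|\beta\|^2\le qT\|\beta\|^2.\tag{13}$$

**Step 1: a model that is close to the cone.** Let $\beta^{y,\tau}(\xi,\eta)=\beta(y+\xi,\tau+\eta)$, which is a function on the cell. Define
$$\tilde\phi_{w,t}=\mathbb E_y\,\Sigma_w\beta^{y,\,t-w^Ty}.$$
Use convexity, substitute $\tau=t-w^Ty$, and apply Lemma 8. This gives
$$\mathbb E_w\sum_{t\in\mathbb Z}\operatorname{dist}(\tilde\phi_{w,t},\mathcal C)^2\le\mathbb E_y\sum_{\tau\in\mathbb Z}\mathbb E_w\operatorname{err}_w(\beta^{y,\tau})^2\le q^{5-a/2}\,W.\tag{14}$$

**Step 2: the model is accurate.** We show that, for every $g\in\Gamma$,
$$\mathbb E_w\sum_{t\in\mathbb Z}\big|\phi_{w,t}(g)-\tilde\phi_{w,t}(g)\big|^2\le q^{5-a/2}\,W.\tag{15}$$
Let $\hat\beta(x,\theta)=\sum_\tau\beta(x,\tau)\chi(-\theta\tau)$, and abbreviate $g'=g-w^T\xi$. The Fourier transform of $t\mapsto\phi_{w,t}(g)-\tilde\phi_{w,t}(g)$ at $\theta$ is $\mathbb E_\xi[F_{w,\xi}\,G_{w,\xi}]$, where
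$$F_{w,\xi}=\mathbb E_y\,\hat\beta(y+\xi,\theta)\chi(-\theta w^Ty),\qquad G_{w,\xi}=\chi(\theta g')-\sum_{\alpha\in\mathcal F}\chi(\alpha g')\,\mathbb E_{\eta\in[H]}\,\chi((\theta-\alpha)\eta).$$
By Dirichlet's approximation theorem, there is a reduced fraction $j/r$ with $1\le r\le N^2/q$ and
$$|\theta-j/r|\le\frac q{rN^2}\le\frac1{r^2}.$$

Suppose first that $r<q$, so that $j/r\in\mathcal F$. The term $\alpha=j/r$ of the sum differs from $\chi(\theta g')$ by at most
$$2\pi\,\frac q{N^2}\,(|g'|+H)\le2\pi\,\frac q{N^2}\cdot2cNH=\frac{4\pi cq}{H}.$$
Every other $\alpha\in\mathcal F$ has distance at least $1/(2q^2)$ from $\theta$ modulo one. Summing the geometric series over $\eta$ bounds its term by $q^2/H$. Hence $|G_{w,\xi}|\le q^4/H=q^{4-a}$. In this case we use the trivial bound $|F_{w,\xi}|^2\le\mathbb E_y|\hat\beta(y+\xi,\theta)|^2$.

If $r\ge q$, we use $|G_{w,\xi}|\le q^2$ and bound $\mathbb E_w|F_{w,\xi}|^2$ by Lemma 9.

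Both $q^{8-2a}$ and $q^4(9/q)^c$ are at most $q^{5-a/2}$. So, for every $\theta$,
$$\mathbb E_w\big|\mathbb E_\xi[F_{w,\xi}G_{w,\xi}]\big|^2\le q^{5-a/2}\,\mathbb E_{y,\xi}|\hat\beta(y+\xi,\theta)|^2.$$
Integrating over $\theta\in[0,1]$ and applying Parseval's identity proves (15).

**Step 3: an exact decomposition.** For $\omega=\omega_{w,t}\in\Omega$, write $\phi_\omega=\phi_{w,t}$ and $\delta(\omega)=\operatorname{dist}(\phi_\omega,\mathcal C)$. Then
$$\delta(\omega)\le\operatorname{dist}(\tilde\phi_{w,t},\mathcal C)+\sum_{g\in\Gamma}\big|\phi_{w,t}(g)-\tilde\phi_{w,t}(g)\big|.$$
By (13), (14) and (15), each term on the right has norm at most $q^{3-a/4}\|\beta\|$ as a function on $\Omega$. There are at most $q^8$ terms, so $\|\delta\|\le q^{11-a/4}\|\beta\|$.

Let $\sum_R\lambda_R(\omega)\mathbf 1_R$ be a nearest point to $\phi_\omega$ in $\mathcal C$, where $R$ runs over the classes and $\lambda_R(\omega)\ge0$. For classes $R$ and for $g\in\Gamma$, define
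$$\beta_R(\omega)=\max\{\lambda_R(\omega)-\delta(\omega),0\},\qquad\beta_{\{g\}}(\omega)=\phi_\omega(g)-\sum_{\text{classes }R\ni g}\beta_R(\omega).$$
The required identity holds by definition.

We check that $\beta_{\{g\}}(\omega)\ge0$. This is clear if the last sum is zero. Otherwise at least one coefficient was lowered by the full amount $\delta(\omega)$. Then the sum is at most $\sum_{R\ni g}\lambda_R(\omega)-\delta(\omega)\le\phi_\omega(g)$.

Since $g$ lies in $q-1$ classes, we also have $\beta_{\{g\}}\le q\delta$. Therefore
$$\|\beta_{\{g\}}\|\le q^{12-a/4}\|\beta\|=q^{-C}\|\beta\|.$$
For a class $R$, pick any $g\in R$. Then $\beta_R(\omega)\le\phi_\omega(g)$. By convexity and (13), $\mathbb E_\omega\phi_\omega(g)^2\le W/T\le q\|\beta\|^2$. Hence $\|\beta_R\|\le q\|\beta\|$. ∎

## 5 Applications

From here on, $k$ is the block size and $N$ is the number of scenarios in (3). The letter $g$ stands for a function of $k$ and $\Delta$ that may change from line to line.

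### 5.1 Linear formulations of 2-stage stochastic programs

**Theorem 10.** *Let $X$ be as in (3), and let $\varepsilon$ be as in Theorem 1.*

(a) *For all $k,N\ge1/\varepsilon$, there is an instance with finite $X$, identity matrices $V_i$, $\|U_i\|_\infty\le N$ and $\|b_i\|_\infty\le2kN^2$, such that $\operatorname{xc}(\operatorname{conv}X)\ge N^{\varepsilon k}$.*

(b) *Every instance with finite $X$, encoding length $L$ and $\|V_i\|_\infty\le\Delta$ satisfies $\operatorname{xc}(\operatorname{conv}X)\le g(k,\Delta)L^{O(k)}$.*

*Proof.* (a) Take the polytope $P\subseteq[-N,N]^k$ constructed for Theorem 1 with $n=k$ and $\Delta=N$. Translate it by $(N,\dots,N)$ into the nonnegative orthant. The new right-hand sides are at most $N+kN^2$ in absolute value. Pad the system with zero rows to $kN$ rows, group them into $N$ blocks $U_ix\le b_i$, and add slack vectors $y_i$. Then $\operatorname{conv}X$ is affinely isomorphic to $P_I$.

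(b) Apply (1) to the systems $V_iy=b'$, $y\ge0$. Repeated rows are allowed by [10, Remark 1]. There are only finitely many matrices $V_i$ for given $k$ and $\Delta$, so we may use a common modulus $D=D(k,\Delta)$. Fix $r\in[D]^k$. For $x\in r+D\mathbb Z^k$, the integer hull of the $i$-th second-stage system has the form
$$Q_i(x)=\{y: B_iy\le f_i+C_i(b_i-U_ix)\},$$
where $B_i,C_i,f_i$ have encoding length at most $g$.

Setting $k$ linearly independent rows of this system to equality defines an affine map $y=\Lambda(x)$. The condition $\Lambda(x)\in Q_i(x)$ is a system of linear inequalities in $x$. Collect these inequalities, for all $i$ and all choices of rows, together with $x\ge0$. We obtain a set $\mathcal H$ of at most $gN$ inequalities, each of encoding length at most $gL$. For a point $x^*$, let $\mathcal H(x^*)$ be the polyhedron defined by those members of $\mathcal H$ that $x^*$ satisfies. It depends only on the face of the hyperplane arrangement that contains $x^*$. Hence there are at most $gN^k$ such polyhedra.

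Let $(x^*,y_1^*,\dots,y_N^*)$ be a vertex of $\operatorname{conv}X$ with $x^*\equiv r\pmod D$. Each $y_i^*$ is a vertex of $Q_i(x^*)$, so $y_i^*=\Lambda_i(x^*)$ for one of the maps above. The injective affine map $x\mapsto(x,\Lambda_1(x),\dots,\Lambda_N(x))$ sends $\mathcal H(x^*)\cap(r+D\mathbb Z^k)$ into $\operatorname{conv}X$. So $x^*$ is a vertex of the convex hull of $\mathcal H(x^*)\cap(r+D\mathbb Z^k)$.

Substitute $x=r+Dx'$ and apply (2). Summing over the polyhedra and over $r$ leaves at most $gL^{O(k)}$ possibilities for $x^*$. Finally, $\operatorname{conv}X$ is the convex hull of the corresponding polytopes $\{x^*\}\times\prod_iQ_i(x^*)$, each of which has at most $gN$ facets. Balas' theorem completes the proof. ∎

### 5.2 The number of integer variables

A *mixed-integer description* of a polytope $K$ is a list of mixed-integer linear systems such that $K$ is the convex hull of the projections of their solution sets. We use the following result.

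**Theorem 11** (Cevallos, Weltge and Zenklusen [6, Theorem 4]). *Let $K_0$ be the convex hull of the projection of a nonempty mixed-integer set with at most $M\ge1$ inequalities and at most $p$ integer variables. For every $\delta\in(0,1]$ there is a polyhedron $K\supseteq K_0$ with $\operatorname{xc}(K)\le M(1+p/\delta)^{O(p)}$ and with the following property. If a linear function takes values in $[\alpha,\beta]$ on $K_0$, then its values on $K$ are within $\delta(\beta-\alpha)$ of this interval.*

**Theorem 12.** *Let $\Delta\ge n\ge1/\varepsilon$, and let $P$ be the polytope constructed for Theorem 1. Suppose that $P_I$ has a mixed-integer description by $t$ systems, each with at most $M\ge1$ inequalities and at most $p\le n$ integer variables. Then*
$$tM\ge\Delta^{\varepsilon n-O(p+1)}.$$

*Proof.* By Lemma 6 and (9), every $s_\omega$ takes values in $[1,n\Delta^2]$ on $P_I$. Apply Theorem 11 with $\delta=1/(2n\Delta^2)$ to each feasible system. The resulting polyhedra are bounded, satisfy all inequalities $s_\omega\ge1/2$, and have extension complexity at most $M\Delta^{O(p)}$. The convex hull of their union contains $P_I$. By Balas' theorem and Theorem 7, we get $t(M\Delta^{O(p)}+1)\ge\Delta^{\varepsilon n}$. ∎

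Apply this to the instances of Theorem 10(a) with $N\ge k$. A description of $\operatorname{conv}X$ with $p\le k$ integer variables per system has $tM\ge N^{\varepsilon k-O(p+1)}$, while $L\le(kN)^{O(1)}$. Letting $N$ grow shows that total size $g(k,1)L^{O(1)}$ forces $p=\Omega(k)$. Up to a constant factor, the $k$ integer variables in the programs of Eisenbrand and Rothvoss are therefore necessary.

## Appendix: A bound on bilinear exponential sums

The large sieve inequality [23] states the following. If $\theta_1,\dots,\theta_h\in\mathbb R/\mathbb Z$ have pairwise distances at least $\delta$, then all complex numbers $f_0,\dots,f_{N-1}$ satisfy
$$\sum_{i=1}^h\Big|\sum_{y\in[N]}f_y\,\chi(\theta_iy)\Big|^2\le(N+1/\delta)\sum_{y\in[N]}|f_y|^2.$$

*Proof of Lemma 9.* Split $[N]$ into at most $2N/r+1$ intervals of at most $\lceil r/2\rceil$ consecutive integers. Distinct $w,w'$ in one interval satisfy $0<|w-w'|\le r/2$. So the distance of $\theta(w-w')$ from the integers is at least
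$$\frac1r-\frac{r/2}{r^2}=\frac1{2r}.$$
Apply the large sieve to each interval. It shows that the squared operator norm of the matrix $(\chi(-\theta wy))_{w,y\in[N]}$ is at most
$$(2N/r+1)(N+2r)=2N^2/r+5N+2r\le9N^2/q.$$
The matrix $(\chi(-\theta w^Ty))_{w,y\in[N]^c}$ is its $c$-th Kronecker power, so its squared operator norm is at most $(9N^2/q)^c$. Replacing the sums by averages gives the claim. ∎
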